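\documentclass[12pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,dsfont,lmodern}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\1}{\mathds{1}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\rho}{\varrho}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Sharp growth rates for infinitesimal gradient boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
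We determine how large infinitesimal gradient boosting can become when it is trained by least squares on responses in $[-1,1]$. Dombry and Duchamps proved, with constants depending on the sample, that its total variation grows at most linearly in time and that it approximates boosting with learning rate $\lambda$ to order $\sqrt\lambda$. We show that, uniformly over samples, the growth up to time $T$ is $\exp(\Theta(\sqrt T))$ and the approximation error, truncated at $1$, is $\sqrt\lambda\exp(\Theta(\sqrt T))$. This holds in every dimension $p\geq2$, for all parameters of the softmax trees, and in every norm between $L^1$ and $L^\infty$. The lower bounds come from a sample placed on a spiral in the plane. The upper bounds come from a new inequality for flows of conditional expectations. When the dimension is free, we also find the joint dependence on the depth $d$ and the sample size $n$: the logarithm of the largest possible fitted value is of order $\min(T,\sqrt{2^dT},\log n)$.
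\end{abstract}

\noindent\textbf{Keywords:} gradient boosting, softmax regression tree, total variation, learning rate, lower bounds, pseudospectra.

\noindent\textbf{MSC 2020 subject classifications:} primary 62G08; secondary 60J20, 47D06, 15B05.

\tableofcontents

\section{Introduction and main results}

\subsection{Background}

A regression tree predicts averages of the responses, and so does a random forest. Neither can leave the range of the data. Gradient boosting \citep{F01} fits each tree to the residuals left by the previous ones, and it obeys no such maximum principle. The subject of this paper is how quickly it can leave the range of the data, and what this costs in terms of the learning rate.

We work with the model of \citet{DD24a}. Extending the linear theory of \citet{BY03} and \citet{DE20}, they proved that boosting with softmax regression trees has a deterministic limit $(\hat F_t)_{t\geq0}$ as the learning rate $\lambda$ vanishes, which they named infinitesimal gradient boosting. Their analysis contains two quantitative estimates. The first controls the total variation, and gives the compactness on which the convergence proof rests. For least squares and $n$ responses in $[-1,1]$, it reads
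\begin{equation}\label{eq:known-TV}
\norm{\hat F_t}_\infty\leq\norm{\hat F_t}_\TV\leq 1+4^d\sqrt n\;t,
\end{equation}
where $d$ is the depth of the trees; see Lemma~5.1 and the proof of Theorem~4.3 there. The second, their Theorem~1.10, says that the algorithm stays at distance $O_\P(\sqrt\lambda)$ from its limit in an $L^2$ norm, for a fixed sample and a fixed time horizon.

Neither estimate is uniform in the sample. Later work treats the population limit \citep{DD24b}, the kernel structure of the flow \citep{DDD25} and the sampling fluctuations \citep{DD26}. To our knowledge, the best available bound on $\norm{\hat F_t}_\infty$ that is free of the sample is the one given by Gr\"onwall's lemma,
\begin{equation}\label{eq:known-exp}
\norm{\hat F_t}_\infty\leq 2e^t,
\end{equation}
and no superlinear lower bound is known. Since the flow decreases the training error, one might expect \eqref{eq:known-TV} to hold without the factor $\sqrt n$, perhaps with a higher power of $t$.

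We show that no polynomial bound holds, and that \eqref{eq:known-exp} is not sharp either. The true rate is $\exp(\Theta(\sqrt t))$. The same rate governs the constant in front of $\sqrt\lambda$. Hence the infinitesimal limit describes the algorithm up to time $T$ on all samples when $\log(1/\lambda)$ exceeds a large multiple of $\sqrt T$, and fails to do so when it is below a small multiple.

Boosting is known to diverge for certain smoothers with an unsuitable spectrum \citep{CHM08}. The mechanism here is different, because the mean tree acts on the sample as a symmetric matrix with eigenvalues in $[0,1]$. The growth is transient, and it comes from the fact that this symmetry gives little information in the sup norm. A related phenomenon is the unboundedness in $L^\infty$ of least squares projections onto splines in two dimensions \citep{O08}. To detect the growth we borrow two ideas from the theory of pseudospectra: triangular Toeplitz matrices have exponentially accurate approximate eigenvectors \citep{RT92}, and approximate eigenvectors force a semigroup to be large \citep{TE05}. The realization of unstable Toeplitz matrices by random trees, and the matching upper bound, are the contributions of this paper.

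Our results concern least squares and the worst case. The extremal samples are very unbalanced, and we make no claim about typical data. The exponents are determined up to constant factors only.

The rest of this section recalls the model and states the results. Section~\ref{sec:trees} collects estimates on softmax trees. Section~\ref{sec:upper} presents the tools for the upper bounds and Section~\ref{sec:lower} the examples. All proofs are given in Section~\ref{sec:proofs}.

\subsection{Least squares boosting with softmax trees}

\paragraph{Samples.}
A sample $(x_i,y_i)_{1\leq i\leq n}$ in $[0,1]^p\times\mathbb R$ is called \emph{normalized} if $|y_i|\leq1$ for all $i$. Design points may be repeated. We write $\mathrm P_n$ for the empirical distribution of the $x_i$, $\norm\cdot_n$ for the seminorm of $L^2(\mathrm P_n)$, and $\bar f(A)$ for the $\mathrm P_n$-average of a function $f$ over a set $A$, with $\bar f(A)=0$ if $\mathrm P_n(A)=0$.

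The algorithm uses the responses only through such averages. We therefore let $f^*(x)$ be the mean response at $x$ if $x$ is a design point, and $0$ otherwise, and we call the function $r=f^*-F$ the residual of a predictor $F$.

The norms $\norm\cdot_\infty$ and $\norm\cdot_1$ are the sup norm and the Lebesgue $L^1$ norm on $[0,1]^p$. If $F(x)=\mu([0,x])$ for a signed measure $\mu$, then $\norm F_\TV$ is the total variation of $\mu$. We have $\norm F_1\leq\norm F_\infty\leq\norm F_\TV$. Up to a factor depending on $p$, the norm $L^2_{\mathbf x}$ of \citet{DD24a} lies between the first two.

\paragraph{Softmax trees.}
Fix $\beta\geq0$ and integers $K,d\geq1$. A split $(j,u)\in\{1,\dots,p\}\times(0,1)$ cuts a rectangle $A$ into two parts $A_0,A_1$ along coordinate $j$, at a threshold located at the fraction $u$ of the corresponding side. Given a residual $r$, its score is
\[
\Delta_r(j,u;A)=\mathrm P_n(A_0)\big(\bar r(A_0)-\bar r(A)\big)^2+\mathrm P_n(A_1)\big(\bar r(A_1)-\bar r(A)\big)^2 .
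\]
A softmax tree is grown from $[0,1]^p$ down to depth $d$. At each node, $K$ independent uniform splits are proposed, and one is retained with probability proportional to $e^{\beta\Delta_r}$. The family $\xi=(j_v,u_v)_v$ of retained splits is the splitting scheme. We denote its law by $P_r$ and the expectation by $\E_r$. For $r=0$ the splits are independent and uniform, so that $P_0$ is the law of the totally randomized tree. We set
\[
\Pi_\xi f=\sum_{A\text{ leaf of }\xi}\bar f(A)\1_A,\qquad Q_rf=\E_r[\Pi_\xi f].
\]
The operator $\Pi_\xi$ contracts the sup norm and is an orthogonal projection in $L^2(\mathrm P_n)$.

\paragraph{Boosting.}
Let $\bar y$ be the mean response. Gradient boosting with learning rate $\lambda\in(0,1]$ is the Markov chain
\[
\hat F_0^\lambda=\bar y,\qquad \hat F^\lambda_{m+1}=\hat F^\lambda_m+\lambda\,\Pi_{\xi_{m+1}}r^\lambda_m,\qquad r_m^\lambda=f^*-\hat F_m^\lambda,
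\]
where $\xi_{m+1}$ has law $P_{r_m^\lambda}$ given the past. Infinitesimal gradient boosting is the solution of
\[
\hat F_0=\bar y,\qquad \frac{\rmd}{\rmd t}\hat F_t=Q_{r_t}r_t,\qquad r_t=f^*-\hat F_t,
\]
which exists for all times and is unique \citep[Theorem~1.12]{DD24a}. In both cases the residuals have mean zero under $\mathrm P_n$. Since $\Pi_\xi$ is an orthogonal projection, a normalized sample satisfies
\begin{equation}\label{eq:energy}
\frac{\rmd}{\rmd t}\norm{r_t}_n^2=-2\,\E_{r_t}\norm{\Pi_\xi r_t}_n^2,\qquad \norm{r_t}_n\leq1,\qquad\norm{r^\lambda_m}_n\leq1 .
\end{equation}

\subsection{Main results}

Unless stated otherwise, $c$, $C$ and $T_0$ denote positive constants that depend only on $(p,\beta,K,d)$ and may change from line to line. They never depend on the sample, on $T$ or on $\lambda$. We put
\[
\Lambda=2^d\min(K^d,e^\beta).
\]
The first theorem identifies the version of \eqref{eq:known-TV} that is free of the sample.

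\begin{theorem}\label{thm:growth}~
\begin{enumerate}[(i)]
\item In any dimension, for every normalized sample and all $t\geq0$,
\[
\norm{\hat F_t}_\infty\leq 2e^{\sqrt{8\Lambda t}}\qquad\text{and}\qquad\norm{\hat F_t}_\TV\leq2^{d+1}e^{\sqrt{8\Lambda t}}.
\]
\item Let $p\geq2$ and let $(\beta,K,d)$ be arbitrary. For every $T\geq T_0$ there is a normalized sample of size $n\leq e^{C\sqrt T}$ such that
\[
\max_{t\leq T}\norm{\hat F_t}_1\geq e^{c\sqrt T}.
\]
\end{enumerate}
\end{theorem}

In particular, stumps in the plane can reach predictions of size $n^c$ within a time of order $\log^2n$, while the training error decreases. The lower bound is in $L^1$, so it does not come from the choice of a strong norm.

The second theorem gives the uniform rate in the vanishing-learning-rate limit.

\begin{theorem}\label{thm:rate}~
\begin{enumerate}[(i)]
\item For every normalized sample, all $T\geq1$ and all $\lambda\in(0,1]$,
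\[
\E\Big[1\wedge\sup_{t\leq T}\norm{\hat F^\lambda_{[t/\lambda]}-\hat F_t}_\infty\Big]\leq e^{C\sqrt T}\sqrt\lambda .
\]
\item Let $p\geq2$. For every $T\geq T_0$ there is a normalized sample such that, for all $\lambda\in(0,1]$,
\[
\P\Big(\sup_{t\leq T}\norm{\hat F^\lambda_{[t/\lambda]}-\hat F_t}_1\geq e^{c\sqrt T}\sqrt\lambda\Big)\geq\frac13 .
\]
\end{enumerate}
\end{theorem}

For least squares, point (i) strengthens Theorems~1.9 and~1.10 of \citet{DD24a}: the rate $\sqrt\lambda$ holds in the sup norm and uniformly in the sample. By point (ii), neither the power of $\lambda$ nor the power of $T$ can be improved.

We next let the depth and the sample size vary. Denote by $G(T,d,n)$ the supremum of $|\hat F_t(x_i)|$ over all dimensions, all normalized samples of size at most $n$, all design points $x_i$ and all $t\leq T$.

\begin{theorem}\label{thm:depth}
Let $H=\min(T,\sqrt{2^dT},\log n)$. There are absolute constants $c,H_0>0$ such that, for all $\beta$, $K$, $d$, $n$ and $T$ with $H\geq H_0+2\log(1+\beta)$,
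\[
c\,H\;\leq\;\log G(T,d,n)\;\leq\;4e^{\beta/2}H .
\]
\end{theorem}

The worst-case growth is thus exponential until the time reaches the number of leaves. It is a stretched exponential afterwards, and it saturates at a power of $n$.

Finally, the assumption $p\geq2$ cannot be removed from Theorem~\ref{thm:growth}.

\begin{proposition}\label{prop:line}
If $p=d=1$ and $\beta=0$, then $\norm{\hat F_t}_\TV\leq1+4t$ for every normalized sample.
\end{proposition}

These four statements are proved in Section~\ref{sec:proofs-main}.

\section{Estimates for softmax regression trees}\label{sec:trees}

\subsection{Comparison with totally randomized trees}

By Proposition~2.1 of \citet{DD24a}, $P_r$ has the density
\begin{equation}\label{eq:RN}
\psi_r(\xi)=\int\prod_v\frac{\exp(\beta\Delta_r(j_v^1,u_v^1;A_v))}{K^{-1}\sum_{k=1}^K\exp(\beta\Delta_r(j^k_v,u_v^k;A_v))}\,P_0(\rmd\xi^2)\cdots P_0(\rmd\xi^K)
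\end{equation}
with respect to $P_0$. Here $v$ runs over the internal nodes, $A_v$ is the cell of $\xi$ at $v$, $\xi^k=(j_v^k,u_v^k)_v$ and $\xi^1=\xi$. Let $\nu_r=\E_r[\sum_{A\text{ leaf}}\delta_A]$ be the intensity measure of the leaves. It has mass $2^d$.

\begin{lemma}\label{lem:density}
We have $\psi_r\leq\exp(\beta\norm r_n^2)$. If $\norm r_n\leq1$ and $\norm{r'}_n\leq1$, then
\[
\psi_r\geq c,\qquad|\psi_{r'}-\psi_r|\leq C\norm{r'-r}_n\,\psi_r,\qquad\nu_r\leq\min(K^d,e^\beta)\,\nu_0 .
\]
\end{lemma}

By \eqref{eq:energy}, all the leaf intensities met during boosting are therefore dominated by one measure of mass $\Lambda$.

\subsection{Location of the thresholds}

The \emph{branch} of a point $x$ is the sequence of the $d$ splits applied to the successive cells that contain $x$. Under $P_0$ these splits are independent and uniform. We write $|I|$ for the Lebesgue measure of a set $I\subset[0,1]$.

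\begin{lemma}\label{lem:thresholds}~
\begin{enumerate}[(i)]
\item If $\norm r_n\leq1$, a given rectangle with sides at most $\delta$ meets more than one leaf with $P_r$-probability at most $C\sqrt\delta$.
\item Let $x\in[1/4,3/4]^p$ and let $\tau_1,\dots,\tau_d$ be the thresholds on its branch. For Borel sets $I,J\subset[0,1]$ and $a\neq b$,
\[
P_0(\tau_a\in I)\leq C|I|,\qquad P_0(\tau_a\in I,\ \tau_b\in J)\leq C|I|\,|J|^{1/3}.
\]
\end{enumerate}
\end{lemma}

Both lemmas are proved in Section~\ref{sec:proofs-trees}.

\section{Flows of conditional expectations}\label{sec:upper}

\subsection{A multiscale energy inequality}

The upper bounds rest on the following statement, whose proof does not use the shape of the sets $A$.

\begin{proposition}\label{prop:multiscale}
Let $\nu$ be a measure of finite mass $\Lambda>0$ on the rectangles of $[0,1]^p$, and let $(\nu_s)_{s\geq0}$ be a measurable family of nonnegative measures with $\nu_s\leq\nu$. Suppose that $(f_s)_{s\geq0}$ is locally bounded in the sup norm and solves
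\[
f_t=f_0-\int_0^t\!\!\int\bar f_s(A)\1_A\,\nu_s(\rmd A)\,\rmd s .
\]
Then, for all $t\geq0$,
\[
\norm{f_t}_\infty\leq\norm{f_0}_\infty+\int_0^t\!\!\int|\bar f_s(A)|\,\nu_s(\rmd A)\,\rmd s\leq\norm{f_0}_\infty\,e^{\sqrt{8\Lambda t}} .
\]
\end{proposition}

The global energy bound \eqref{eq:energy} says little about leaves of small mass, which is why $\sqrt n$ appears in \eqref{eq:known-TV}. In the proof we sort the leaves by their mass and use one energy inequality for each dyadic scale, with the heavier leaves acting as a forcing term. The loss at one scale is governed by the share of $\nu$ near that scale. The total loss therefore does not depend on the number of scales.

\subsection{Stability of the boosting flow}

Fix a normalized sample, $T\geq1$ and $\lambda\in(0,1]$. Write $\tilde F_t=\hat F^\lambda_{[t/\lambda]}$ and $\tilde r_t=f^*-\tilde F_t$, and let
\[
Z_t=\tilde F_t-\bar y-\int_0^tQ_{\tilde r_s}\tilde r_s\,\rmd s
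\]
be the amount by which the algorithm fails to solve the differential equation.

\begin{proposition}\label{prop:stability}
Almost surely, for all $t\leq T$,
\[
\norm{\tilde F_t-\hat F_t}_\infty\leq e^{C\sqrt T}\sup_{s\leq t}\norm{Z_s}_\infty .
\]
\end{proposition}

At the times $\lambda m$ the process $Z$ is a martingale, which we control by chaining.

\begin{lemma}\label{lem:martingale}
Let $R>0$, $\sigma=\inf\{m:\norm{r_m^\lambda}_\infty>R\}$ and $M_m=Z_{\lambda(m\wedge\sigma)}$. Then
\[
\E\max_{m\leq T/\lambda}\norm{M_m}_\infty\leq CRT\sqrt\lambda .
\]
\end{lemma}

The proofs are in Section~\ref{sec:proofs-upper}.

\section{Unstable samples}\label{sec:lower}

\subsection{Leaders and Toeplitz matrices}

A \emph{configuration} is a family $(z_j)_{-4\leq j\leq N}$ of distinct points of $[0,1]^p$. The five points with $j\leq0$ are called \emph{anchors}. Given a tree, the \emph{leader} of $j$ is
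\[
L_j=\min\{l:\ z_l\text{ is in the same leaf as }z_j\}.
\]
If the points are repeated with rapidly decreasing multiplicities, the average over a leaf is close to the value at its leader. The mean tree is then close to the lower triangular matrix $(P_0(L_j=l))_{j,l}$. We look for configurations that make this matrix nearly Toeplitz.

\begin{definition}\label{def:realization}
Let $\kappa=(\kappa_k)_{k\geq0}$ be a sequence in $[0,B]$. We call $\kappa$ \emph{unstable} if $\hat\kappa(\omega)=\sum_k\kappa_k\omega^k$ has negative real part at some point of the open unit disk. For a given depth $d$, a configuration is an \emph{$(h,\epsilon)$-realization} of $(\kappa,B)$ if, for $1\leq l\leq j\leq N$,
\begin{align}
P_0(L_j=l)&\leq Bh,\label{eq:real-1}\\
|P_0(L_j=l)-h\kappa_{j-l}|&\leq\epsilon h\qquad\text{whenever }j-l\leq1/\epsilon.\label{eq:real-2}
\end{align}
\end{definition}

\begin{proposition}\label{prop:transient}
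Let $\kappa$ be an unstable sequence in $[0,B]$. There are $\epsilon,c,C>0$, depending only on $(\kappa,B)$, with the following property. Given an $(h,\epsilon)$-realization with $N\geq C$ and $h\geq N^{-2}$, and given any $\beta$ and $K$, there is a sample with design points among the $z_j$ and responses in $\{-1,0,1\}$ such that
\[
n\leq(1+\beta)e^{CN}\qquad\text{and}\qquad\max_{t\leq N/h}\max_i|\hat F_t(x_i)|\geq e^{cN}.
\]
\end{proposition}

\subsection{A spiral in the plane}

Let $p\geq2$ and $o=(1/2,\dots,1/2)$. Let $s_j$ be equal to $(1,1)$, $(-1,1)$, $(-1,-1)$, $(1,-1)$ for $j\equiv0,1,2,3$ modulo $4$, completed by $p-2$ zeros. For $0<\eta\leq1/4$, the \emph{spiral} of radius $\eta$ is
\[
z_j=o+(j+4)\,\delta\,s_j,\qquad-4\leq j\leq N,\qquad\delta=\frac\eta{N+4}.
\]
A cut through the spiral detaches the outer parts of two adjacent arms. Because the spiral has an orientation, one of these arms provides the leader three times as often as the other. This asymmetry is the source of the instability.

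\begin{proposition}\label{prop:spiral}
The periodic sequence $\kappa=(4,3,0,1,4,3,0,1,\dots)$ is unstable. For all $p\geq2$ and $d\geq1$ there is $B=B(p,d)$ with the following property. For every $\epsilon>0$ there is $\eta\in(0,1/4]$ such that, for all $N\geq1$, the spiral of radius $\eta$ is an $(h,\epsilon)$-realization of $(\kappa,B)$ for some $h\geq\eta/(p(N+4))$.
\end{proposition}

The spiral thus produces the growth $e^{cN}$ in a time of order $N^2$.

\subsection{A random walk on the hypercube}

To obtain the right dependence on the depth, we need a configuration that occupies a positive fraction of the $2^d$ leaves. We build one in high dimension. Read along a branch, its successive points follow a perturbed random walk on $\{0,1\}^d$.

\begin{proposition}\label{prop:cube}
The sequence $\kappa_k=1+\1_{\{0,1,3\}}(k)$ is unstable. For every $\epsilon>0$ there are $d_0$ and $h_0\in(0,1]$, depending only on $\epsilon$, such that for all $d\geq d_0$ and $N\geq1$ some cube $\{0,1\}^p$ contains an $(h,\epsilon)$-realization of $(\kappa,5)$ with $h=h_0\min(1,2^d/N)$.
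\end{proposition}

The three propositions are proved in Section~\ref{sec:proofs-lower}.

\section{Proofs}\label{sec:proofs}

\subsection{Proofs related to Section~\ref{sec:trees}}\label{sec:proofs-trees}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
The score of a split $A=A_0\cup A_1$ is the squared norm of the projection of $r$, in $L^2(\mathrm P_n)$, onto the linear combinations of $\1_{A_0}$ and $\1_{A_1}$ that have mean zero. For distinct nodes of one tree these subspaces are orthogonal. The scores of the retained splits therefore add up to at most $\norm r_n^2$. The denominators in \eqref{eq:RN} are at least $1$, which proves the first bound.

On the unit ball of $\norm\cdot_n$, each score lies in $[0,1]$ and is $2$-Lipschitz in $r$. The logarithm of the integrand in \eqref{eq:RN} is thus at least $-\beta2^d$ and is $4\beta2^d$-Lipschitz. The next two bounds follow.

Finally, $\nu_r\leq e^\beta\nu_0$ by the first bound. Given the splits above it, the split at a node is one of $K$ uniform proposals, so its conditional density is at most $K$. A leaf is determined by $d$ splits, whence $\nu_r\leq K^d\nu_0$.
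\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thresholds}]
\textit{(i)} By Lemma~\ref{lem:density} we may work under $P_0$. If the rectangle meets two leaves, some threshold lies in the union $I$ of its $p$ sides, and $|I|\leq p\delta$. Given the splits above a node $v$, the threshold at $v$ is uniform on an interval of length $w\geq\prod_{v'}\min(u_{v'},1-u_{v'})$, where $v'$ runs over the strict ancestors of $v$. It lies in $I$ with probability at most
\[
\E\min(1,|I|/w)\leq|I|^{1/2}\,\E w^{-1/2}\leq C\sqrt\delta .
\]
We conclude by summing over the nodes.

\textit{(ii)} Let $(j_k,u_k)_{k\leq d}$ be the branch of $x$, and condition on $j_1,\dots,j_d$. Given the earlier splits, $\tau_k$ is uniform on an interval that contains $x^{j_k}$. Let $\ell_k,\ell_k'$ be the distances from $x^{j_k}$ to the ends of this interval, and put $w_k=\ell_k+\ell'_k$ and $\pi_k=\ell_k\ell_k'$.

On whichever side of $x^{j_k}$ the threshold falls, the distance on that side is multiplied by a uniform variable. Hence $\pi_k$ is distributed as $x^{j_k}(1-x^{j_k})\geq3/16$ times a product of fewer than $d$ independent uniform variables, and $\E\pi_k^{-q}\leq C$ for $0\leq q\leq5/6$. Since $w_k\geq\pi_k^{1/2}$, we obtain $P_0(\tau_a\in I)\leq|I|\,\E w_a^{-1}\leq C|I|$.

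If $b<a$, H\"older's inequality gives
\[
P_0(\tau_a\in I,\tau_b\in J)\leq|I|\,\E\big[w_a^{-1}\1_{\{\tau_b\in J\}}\big]\leq|I|\,\big(\E\pi_a^{-3/4}\big)^{2/3}(C|J|)^{1/3}.
\]
If $b>a$ and $j_b\neq j_a$, the two thresholds are independent. If $b>a$ and $j_b=j_a$, the interval left by the $a$th split has length at least $\min(\ell_a,\ell_a')\geq\pi_a$, so that $w_b\geq\pi_a\prod_{a<k<b}\min(u_k,1-u_k)$. Given the first $a$ splits, the event $\tau_b\in J$ then has probability at most $C|J|^{1/3}\pi_a^{-1/3}$. Therefore
\[
P_0(\tau_a\in I,\tau_b\in J)\leq C|I|\,|J|^{1/3}\,\E\big[w_a^{-1}\pi_a^{-1/3}\big]\leq C|I|\,|J|^{1/3}\,\E\pi_a^{-5/6}.\qedhere
\]
\end{proof}

\subsection{Proofs related to Section~\ref{sec:upper}}\label{sec:proofs-upper}

\begin{proof}[Proof of Proposition~\ref{prop:multiscale}]
Only the second inequality needs a proof. Fix $t>0$. We may set $\nu_s=0$ for $s>t$, so that all the functions of time below are bounded. Sets of zero $\mathrm P_n$-mass play no role. For $k\geq0$, define
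\[
\mathcal A_k=\{A:2^{-k-1}<\mathrm P_n(A)\leq2^{-k}\},\qquad\alpha_k=\nu(\mathcal A_k),\qquad\tilde\alpha_k=\sum_{j\geq k}2^{k-j}\alpha_j .
\]
Then $\sum_k\alpha_k\leq\Lambda$ and $\sum_k\tilde\alpha_k\leq2\Lambda$. Put
\[
U_k(s)=\int_{\mathcal A_k}|\bar f_s(A)|\,\nu_s(\rmd A),\qquad W_k(s)=\norm{f_0}_\infty+\sum_{j<k}\int_0^sU_j(s')\,\rmd s' .
\]
We have to bound $W_\infty(t)$. For $\gamma>0$, we use the norm given by $|U|_\gamma^2=2\gamma\int_0^\infty e^{-2\gamma s}U(s)^2\,\rmd s$.

Fix $k$ and let $\mathcal A_{\geq k}=\bigcup_{j\geq k}\mathcal A_j$. Decompose $f_s=g_s+\phi_s$, where
\[
\phi_s=-\int_0^s\!\!\int_{\mathcal A_{\geq k}}\bar f_{s'}(A)\1_A\,\nu_{s'}(\rmd A)\,\rmd s'
\]
is the contribution of the light sets. Then $\norm{g_s}_\infty\leq W_k(s)$. For almost every $s$,
\begin{align*}
\frac{\rmd}{\rmd s}\norm{\phi_s}_n^2
&=-2\int_{\mathcal A_{\geq k}}\mathrm P_n(A)\,\bar f_s(A)\big(\bar f_s(A)-\bar g_s(A)\big)\,\nu_s(\rmd A)\\
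&\leq\int_{\mathcal A_{\geq k}}\mathrm P_n(A)\big(\bar g_s(A)^2-\bar f_s(A)^2\big)\,\nu_s(\rmd A)\\
&\leq2^{-k}\tilde\alpha_kW_k(s)^2-2^{-k-1}\int_{\mathcal A_k}\bar f_s(A)^2\,\nu_s(\rmd A).
\end{align*}
Since $\phi_0=0$, an integration by parts shows that the left-hand side has a nonnegative integral against $e^{-2\gamma s}\rmd s$. Moreover, $U_k(s)^2\leq\alpha_k\int_{\mathcal A_k}\bar f_s(A)^2\nu_s(\rmd A)$ by the Cauchy--Schwarz inequality. The factors $2^{-k}$ cancel, and we obtain
\[
|U_k|_\gamma\leq\sqrt{2\alpha_k\tilde\alpha_k}\;|W_k|_\gamma .
\]
By Young's convolution inequality, taking the primitive multiplies $|\cdot|_\gamma$ by at most $1/\gamma$. Thus
\[
|W_{k+1}|_\gamma\leq\big(1+\gamma^{-1}\sqrt{2\alpha_k\tilde\alpha_k}\big)\,|W_k|_\gamma .
\]
We have $|W_0|_\gamma=\norm{f_0}_\infty$, and $\sum_k\sqrt{2\alpha_k\tilde\alpha_k}\leq2\Lambda$ by Cauchy--Schwarz. As $W_\infty$ is nondecreasing,
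\[
e^{-\gamma t}W_\infty(t)\leq|W_\infty|_\gamma\leq\norm{f_0}_\infty\,e^{2\Lambda/\gamma}.
\]
The choice $\gamma=\sqrt{2\Lambda/t}$ ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Let $Z_t^*=\sup_{s\leq t}\norm{Z_s}_\infty$ and $D_t=\tilde F_t-\hat F_t-Z_t$. Then $D_0=0$ and $\tilde r_t-r_t=-D_t-Z_t$. The path $D$ is continuous and, away from the jump times of $\tilde F$,
\[
\frac{\rmd}{\rmd t}D_t=-Q_{\tilde r_t}D_t+S_t,\qquad S_t=-Q_{\tilde r_t}Z_t+(Q_{\tilde r_t}-Q_{r_t})r_t .
\]
Fix a realization of the algorithm and consider the linear equation $\rmd f/\rmd t=-Q_{\tilde r_t}f$. Its propagator between two times of $[0,T]$ contracts $\norm\cdot_n$, because $Q_{\tilde r_t}$ is an average of orthogonal projections. By Lemma~\ref{lem:density} and Proposition~\ref{prop:multiscale}, it multiplies the sup norm by at most $e^{\sqrt{8\Lambda T}}$. Variation of constants gives
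\begin{equation}\label{eq:duhamel}
\norm{D_t}_n\leq\int_0^t\norm{S_s}_n\,\rmd s,\qquad\norm{D_t}_\infty\leq e^{\sqrt{8\Lambda T}}\int_0^t\norm{S_s}_\infty\,\rmd s .
\end{equation}

Put $a_s=\E_{r_s}\norm{\Pi_\xi r_s}_n$. By \eqref{eq:energy}, $\int_0^\infty a_s^2\,\rmd s\leq1/2$, so that $\int_0^Ta_s\,\rmd s\leq\sqrt T$. Lemma~\ref{lem:density} yields
\[
\norm{S_s}_n\leq Z_s^*+Ca_s\big(\norm{D_s}_n+Z_s^*\big).
\]
By Gr\"onwall's lemma and the first bound in \eqref{eq:duhamel}, $\norm{D_t}_n\leq e^{C\sqrt T}Z_t^*$.

Next, $\norm{r_0}_\infty\leq2$, so Proposition~\ref{prop:multiscale} gives $\norm{r_s}_\infty\leq2e^{\sqrt{8\Lambda T}}$. Using Lemma~\ref{lem:density} again,
\[
\norm{S_s}_\infty\leq Z_s^*+C\norm{r_s}_\infty\big(\norm{D_s}_n+Z_s^*\big)\leq e^{C\sqrt T}Z_s^* .
\]
The second bound in \eqref{eq:duhamel} now proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:martingale}]
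Let $X$ be a real martingale started at $0$, with increments bounded by $b$ and conditional variances adding up to at most $v$. The inequality of \citet{F75} states that $\P(\max_m|X_m|\geq z)\leq2\exp(-z^2/(2v+2bz))$. By a union bound and an integration, any $J$ such martingales satisfy
\begin{equation}\label{eq:freedman}
\E\max_{j\leq J}\max_m|X^j_m|\leq C\big(\sqrt{v\log(2J)}+b\log(2J)\big).
\end{equation}

We have $M_m=\lambda\sum_{i<m\wedge\sigma}(\Pi_{\xi_{i+1}}-Q_{r_i^\lambda})r_i^\lambda$. Let $x^{(k)}$ be the point $x$ rounded down to the grid $2^{-k}\mathbb Z^p$, and let $k_0\geq0$ be the least integer with $2^{-k_0}\leq\lambda$.

For $1\leq k\leq k_0$ there are at most $(2^k+1)^p$ martingales $M(x^{(k)})-M(x^{(k-1)})$. By Lemma~\ref{lem:thresholds}~(i), we can take $b=4\lambda R$ and $v=C\lambda TR^22^{-k/2}$ for them. The same values, with $k=0$, apply to the martingales $M(x^{(0)})$. Hence \eqref{eq:freedman} gives
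\[
\E\max_{m\leq T/\lambda}\sup_x|M_m(x^{(k_0)})|\leq CR\sum_{k=0}^{k_0}\Big(2^{-k/4}\sqrt{\lambda T(k+1)}+\lambda(k+1)\Big)\leq CR\sqrt{\lambda T}.
\]

It remains to bound the oscillation of $M_m$ on the closed cubes of the finest grid. For one such cube, let $I_i$ be the indicator that it meets several leaves of $\xi_i$, and let $q_i\leq C\sqrt\lambda$ be the conditional expectation of $I_i$ given the past. For all $m\leq T/\lambda$, the oscillation is at most
\[
2\lambda R\sum_{i\leq T/\lambda}(I_i+q_i)\leq CRT\sqrt\lambda+2\lambda R\,\Big|\sum_{i\leq T/\lambda}(I_i-q_i)\Big| .
\]
We apply \eqref{eq:freedman} with $b=1$, $v=CT\lambda^{-1/2}$ and $J\leq(2/\lambda)^p$. It shows that the maximum of the last term over all cubes has expectation at most $CR\sqrt{\lambda T}$.
\end{proof}

\subsection{Proofs related to Section~\ref{sec:lower}}\label{sec:proofs-lower}

\begin{proof}[Proof of Proposition~\ref{prop:transient}]
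In this proof, constants depend only on $(\kappa,B)$. For $1\leq j\leq N$, give $z_j$ the weight $m_j=b^{N-j}$, where the integer $b\geq2$ is chosen in Step~1. Let $M=\sum_{j=1}^Nm_j\leq b^N$. Define an $N\times N$ matrix $Q$ by
\[
(Qf)_j=\E_0\big[\1_{\{L_j\geq1\}}\,\bar f(A(z_j))\big],
\]
where $A(z_j)$ is the leaf containing $z_j$ and $\bar f$ is the average with weights $m_l$. We first show that $e^{-tQ}$ becomes large, and then compare it with the boosting flow.

\medskip\noindent\emph{Step 1: an approximate eigenvector.}
Choose $\omega$ with $|\omega|<1$ such that $\zeta=\hat\kappa(\omega)$ has negative real part. Since $\hat\kappa(0)\geq0$, we have $\omega\neq0$ and $\hat\kappa$ is not constant. We can thus fix $\rho\in(1,1/|\omega|)$ such that $\hat\kappa-\zeta$ has no zero on the circle of radius $1/\rho$.

Consider the Banach space of complex sequences $(f_j)_{j\in\mathbb Z}$ with finite norm $\norm f_\rho=\sup_j\rho^{-j}|f_j|$. Convolution with a sequence $(a_k)_{k\in\mathbb Z}$ has norm at most $\sum_k|a_k|\rho^{-k}$ on this space. The operator $Sf=\kappa*f-\zeta f$ is therefore bounded. It has a bounded inverse, namely convolution with the Laurent coefficients of $1/(\hat\kappa-\zeta)$ in an annulus around that circle.

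Define an operator $E$ on the same space by
\[
(Ef)_j=h^{-1}(Qf)_j-\sum_{l=1}^j\kappa_{j-l}f_l\qquad\text{for }1\leq j\leq N,
\]
and $(Ef)_j=0$ for the other $j$. Here $Q$ acts on the restriction of $f$ to $\{1,\dots,N\}$. Suppose $b>\rho$. If $L_j=l\geq1$, the leaf $A(z_j)$ contains $z_l$ and no point of smaller index, so that
\[
|\bar f(A(z_j))-f_l|\leq\sum_{i>l}b^{l-i}|f_i-f_l|\leq\frac{2\rho}{b-\rho}\,\rho^l\norm f_\rho .
\]
Together with \eqref{eq:real-1} and \eqref{eq:real-2}, this gives
\[
\norm E_\rho\leq\frac\rho{\rho-1}\Big(\epsilon+B\rho^{-1/\epsilon}+\frac{2\rho B}{b-\rho}\Big).
\]
We fix $\epsilon$ small and $b$ large, so that $\norm{S^{-1}E}_\rho\leq1/3$.

Let $\phi_j=\rho^N\omega^{N-j}\1_{\{j\leq N\}}$. Then $\norm\phi_\rho=1$, and $(S\phi)_j=0$ for $j\leq N$. The sequence $f=(I+S^{-1}E)^{-1}\phi$ satisfies $\norm{f-\phi}_\rho\leq1/2$ and $(S+E)f=S\phi$. Hence $|f_N|\geq\rho^N/2$ and, for $1\leq j\leq N$,
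\[
|h^{-1}(Qf)_j-\zeta f_j|=\Big|\sum_{l\leq0}\kappa_{j-l}f_l\Big|\leq\frac{3B}2\,\frac\rho{\rho-1}.
\]
By restricting and normalizing $f$, we obtain $g\in\mathbb C^N$ with
\[
\norm g_\infty=1,\qquad\norm{(h^{-1}Q-\zeta)g}_\infty\leq C\rho^{-N}.
\]

\medskip\noindent\emph{Step 2: growth of the semigroup.}
Let $V_s=e^{-sQ/h}$ and $\Gamma=\max_{0\leq s\leq N}\norm{V_s}_{\infty\to\infty}$. Differentiating $e^{s\zeta}V_sg$ gives
\[
g=e^{N\zeta}V_Ng+\int_0^Ne^{s\zeta}\,V_s(h^{-1}Q-\zeta)g\,\rmd s,
\]
and thus
\[
1\leq\Gamma\,\big(e^{N\operatorname{Re}\zeta}+C\rho^{-N}/|\operatorname{Re}\zeta|\big).
\]
It follows that $\Gamma\geq e^{cN}+2$ for some $c>0$ and all large $N$. The norm of a real matrix on $\ell^\infty$ is attained at a vector of signs. So there are $y\in\{-1,1\}^N$ and $t_*\leq N/h\leq N^3$ such that
\begin{equation}\label{eq:linear-growth}
\norm{e^{-t_*Q}y}_\infty\geq e^{cN}+2 .
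\end{equation}

\medskip\noindent\emph{Step 3: the sample.}
Take $m_j$ copies of $(z_j,y_j)$ for $1\leq j\leq N$. For each anchor $z_l$, take
\[
m_0=\lceil9(1+\beta)N^6M^2\rceil
\]
copies of $(z_l,0)$. Then $n=M+5m_0\leq(1+\beta)e^{CN}$ and $|\bar y|\leq M/m_0$.

By \eqref{eq:energy}, $\sum_ir_t(x_i)^2\leq\sum_ir_0(x_i)^2\leq M$ at all times. Every leaf average of $r_t$ is therefore at most $\sqrt M$ in absolute value, and at most $\sqrt{M/m_0}$ if the leaf contains an anchor. Moreover $\norm{r_t}_n^2\leq M/m_0$, so that Lemma~\ref{lem:density} gives
\[
\E_0|\psi_{r_t}-1|=2\,\E_{r_t}\big[(1-1/\psi_{r_t})_+\big]\leq2\beta M/m_0 .
\]
The vector $\mathbf r_t=(r_t(z_j))_{1\leq j\leq N}$ thus satisfies
\[
\norm{\mathbf r_0-y}_\infty\leq\frac M{m_0},\qquad\Big\lVert\frac{\rmd}{\rmd t}\mathbf r_t+Q\mathbf r_t\Big\rVert_\infty\leq\sqrt{\frac M{m_0}}+\frac{2\beta M^{3/2}}{m_0}.
\]
The matrix $Q$ is an average of orthogonal projections in the $\ell^2$ space with weights $m_j\geq1$. Hence $e^{-tQ}$ contracts that space, and $\norm{e^{-tQ}}_{\infty\to\infty}\leq\sqrt M$. By variation of constants,
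\[
\norm{\mathbf r_{t_*}-e^{-t_*Q}y}_\infty\leq\frac{M^{3/2}}{m_0}+\frac{N^3M}{\sqrt{m_0}}+\frac{2\beta N^3M^2}{m_0}\leq\frac19+\frac13+\frac29<1 .
\]
Since $\hat F_{t_*}(z_j)=y_j-r_{t_*}(z_j)$, the result follows from \eqref{eq:linear-growth}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:spiral}]
We have $\hat\kappa(\omega)=(4+3\omega+\omega^3)/(1-\omega^4)$, and the numerator equals $4+2\mathrm i$ at $\omega=\mathrm i$. Fix $\vartheta$ with $\pi/2-\arctan(1/2)<\vartheta<\pi/2$. For small $s>0$, let $\omega$ be the solution of $1-\omega^4=se^{-\mathrm i\vartheta}$ close to $\mathrm i$. Then $|\omega|<1$, and as $s\to0$ the argument of $\hat\kappa(\omega)$ tends to $\vartheta+\arctan(1/2)\in(\pi/2,\pi)$. Thus $\kappa$ is unstable.

Fix $1\leq l\leq j\leq N$. The constants below depend only on $(p,d)$. Let $J=[1/2-\eta,1/2+\eta]$. We call \emph{hit} a split on the branch of $z_j$ that uses coordinate $1$ or $2$ and has its threshold in $J$. On this branch, only hits can separate points of the spiral. Let $L_j'$ be the leader of $j$ for the partition made by the first hit alone, with $L'_j=-4$ if there is no hit.

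\medskip\noindent\emph{The first hit.}
Until the first hit, the cell of $z_j$ is the cell of $o$, and its first two sides contain $J$. Let $w_k^i$ be the length of side $i$ of that cell before the $k$th split. The coordinate and threshold of the first hit have, on $\{1,2\}\times J$, the sub-probability density
\[
D=\frac1p\sum_{k=1}^d\E_0\big[\1_{\{\text{no hit before split }k\}}/w_k^i\big]\geq\frac1p .
\]
This number depends neither on the threshold nor on $j$, and by symmetry it is the same for $i=1,2$. We set $h=D\delta\geq\eta/(p(N+4))$.

Consider a hit at $1/2\pm s$, where $s$ is not a multiple of $\delta$. The side that contains $o$ has leader $-4$. The other side contains the points $z_i$ such that $(i+4)\delta>s$ and $i\equiv a$ or $a+1$ modulo $4$. The four choices of coordinate and sign give the four values of $a$. The least such index equals $l$ in two cases.
\begin{itemize}
\item Either $l\equiv a$ and $(l+1)\delta<s<(l+4)\delta$. Then $z_j$ is on this side if and only if $j-l\equiv0$ or $1$.
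\item Or $l\equiv a+1$ and $(l+3)\delta<s<(l+4)\delta$. Then $z_j$ is on this side if and only if $j-l\equiv0$ or $3$.
\end{itemize}
The two intervals have lengths $3\delta$ and $\delta$, so that $P_0(L_j'=l)=h\kappa_{j-l}$.

\medskip\noindent\emph{Further hits.}
If $L_j=l$ or $L_j'=l$, some hit separates $z_l$ from $z_{l-4}$. Its threshold lies in the set $I=\{\tau:l\delta\leq|\tau-1/2|\leq(l+4)\delta\}$, which has measure $8\delta$. Furthermore, $L_j=L_j'$ unless there are at least two hits. Lemma~\ref{lem:thresholds}~(ii) yields
\[
P_0(L_j=l)\leq\sum_aP_0(\tau_a\in I)\leq C\delta\leq Cp\,h
\]
and
\[
|P_0(L_j=l)-h\kappa_{j-l}|\leq\sum_{a\neq b}P_0(\tau_a\in I,\tau_b\in J)\leq C\delta\eta^{1/3}\leq Cp\,\eta^{1/3}h .
\]
We take $B=\max(4,Cp)$, which does not depend on $\eta$, and then $\eta$ small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
Here $\hat\kappa(\omega)=(1-\omega)^{-1}+1+\omega+\omega^3$ tends to $-1/2$ as $\omega\to-1$, so $\kappa$ is unstable. In the rest of the proof, constants are absolute. Let $d\geq4$, let $h\in(0,1]$ be rational, and put $\theta=h/d$.

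\medskip\noindent\emph{The configuration.}
Let $a_v,b_v$, for $-7\leq v\leq N$, be independent Bernoulli variables with parameter $\theta$. Define, modulo $2$,
\[
\chi(j)=\sum_{v\leq j}a_v+b_j+b_{j-1}+b_{j-3},\qquad-4\leq j\leq N .
\]
The law of $\chi$ has rational weights. It is therefore the law of a uniform element of a finite list $\chi^1,\dots,\chi^p$, with repetitions allowed. We set $z_j=(\chi^1(j),\dots,\chi^p(j))\in\{0,1\}^p$. These points are distinct.

All thresholds lie in $(0,1)$. The leaf of $z_j$ thus contains exactly those $z_l$ that agree with $z_j$ on the $d$ coordinates used along its branch. Under $P_0$ these coordinates are independent and uniform. For fixed $j$, we may therefore compute the law of $L_j$ from
\[
L_j=\min\{l:X(l)=X(j)\},
\]
where the $d$ components of $X(\cdot)\in\{0,1\}^d$ are independent copies of $\chi$.

Fix $1\leq l\leq j\leq N$. The event $L_j=l$ requires $X(l)\neq X(l-1)$. Since
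\begin{equation}\label{eq:increment}
\chi(l)-\chi(l-1)=a_l+b_l+b_{l-2}+b_{l-3}+b_{l-4}\pmod 2,
\end{equation}
it has probability at most $5d\theta=5h$. This is \eqref{eq:real-1}.

\medskip\noindent\emph{Local events.}
Call \emph{local} the $2d(j-l+7)$ variables $a_v,b_v$ with $l-6\leq v\leq j$, in all $d$ copies. Two or more of them are nonzero with probability at most $Ch^2(j-l+7)^2$. Suppose that at most one is nonzero and that $L_j=l$. Then exactly one is nonzero, and it appears in \eqref{eq:increment}. It is not $b_{l-2}$ or $b_{l-3}$, because either would give $X(l)=X(l-3)$. It is not $b_{l-4}$, which would give $X(l)=X(l-2)$. It is therefore $a_l$ or $b_l$.

If $a_l$ is the only nonzero local variable, then $X(j)=X(l)$. If $b_l$ is the only one, then $X(j)=X(l)$ exactly when $j-l\in\{0,1,3\}$. We are left with $d\kappa_{j-l}$ disjoint events, each of probability between $\theta(1-2h(j-l+7))$ and $\theta$. On each of them, $L_j=l$ unless $X(i)=X(l)$ for some $i<l$.

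\medskip\noindent\emph{Earlier visits.}
Condition on one of these events. Then $X(l)-X(l-1)$ is a fixed basis vector $e$. For $-4\leq i<l$, let $Y_i=X(i)-X(l-1)$ modulo $2$. The process $Y$ depends only on the variables of index at most $l-7$, and its components are independent. Each component of $Y_i$ is a sum of $k_i$ distinct Bernoulli variables, where
\[
(k_{l-1},k_{l-2},k_{l-3},\dots)=(0,0,0,1,1,2,3,4,\dots)\qquad\text{and}\qquad k_i\leq N .
\]
It equals $1$ with probability $q(k_i)$, where $q(k)=(1-(1-2\theta)^k)/2$.

If $Y$ visits $e$, consider the largest $i$ with $Y_i=e$. Then $i\leq l-2$ and $Y_{i+1}\neq Y_i$. By \eqref{eq:increment}, a given component changes between $i$ and $i+1$ with probability at most $5\theta$. With $q=q(k_i)$, a union bound over the component that changes gives
\[
\P(Y_i=e,\ Y_{i+1}\neq Y_i)\leq5\theta(1-q)^{d-1}+5\theta(d-1)q(1-q)^{d-2}.
\]
The probability of a visit is therefore at most
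\begin{equation}\label{eq:visits}
15h\sum_{k=0}^N\Big(\frac1d+q(k)\Big)(1-q(k))^{d-2}.
\end{equation}
We use $(1-e^{-2\theta k})/2\leq q(k)\leq\min(\theta k,1/2)$ in three ranges.
\begin{itemize}
\item If $\theta k\leq1$, then $q(k)\geq\theta k/3$, and the summand is at most $d^{-1}(1+hk)e^{-hk/6}$. These terms contribute at most $C/d$ to \eqref{eq:visits}.
\item If $1<\theta k\leq\log d$, then $q(k)\geq1/3$. These terms contribute at most $15\,d\log d\,(2/3)^{d-2}\leq C/d$.
\item If $\theta k>\log d$, then $1-q(k)\leq(1+d^{-2})/2$. These terms contribute at most $CNh2^{-d}$.
\end{itemize}
Altogether,
\[
|h^{-1}P_0(L_j=l)-\kappa_{j-l}|\leq C\big(h(j-l+7)^2+d^{-1}+Nh2^{-d}\big).
\]
With $h=h_0\min(1,2^d/N)$, this proves \eqref{eq:real-2} for a small enough rational $h_0$ and all large enough $d$.
\end{proof}

\subsection{Proofs of the main results}\label{sec:proofs-main}

\begin{proof}[Proof of Theorem~\ref{thm:growth}]
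\textit{(i)} By \eqref{eq:energy} and Lemma~\ref{lem:density}, Proposition~\ref{prop:multiscale} applies to $f_t=r_t$ and $\nu_t=\nu_{r_t}$. Since $\norm{r_0}_\infty\leq2$,
\[
\int_0^t\!\!\int|\bar r_s(A)|\,\nu_{r_s}(\rmd A)\,\rmd s\leq2\big(e^{\sqrt{8\Lambda t}}-1\big).
\]
We have $\hat F_t=\bar y+\int_0^t\!\int\bar r_s(A)\1_A\,\nu_{r_s}(\rmd A)\,\rmd s$ and $|\bar y|\leq1$. The indicator of a leaf is the distribution function of a signed sum of at most $2^d$ Dirac masses, so that $\norm{\1_A}_\TV\leq2^d$. Both bounds follow.

\textit{(ii)} We apply Propositions~\ref{prop:transient} and~\ref{prop:spiral} with $N=\lfloor c_1\sqrt T\rfloor$. For $c_1$ small and $T$ large, we have $h\geq N^{-2}$ and $N/h\leq pN(N+4)/\eta\leq T$. We obtain a normalized sample with design points in $[1/4,3/4]^p$ such that $n\leq e^{C\sqrt T}$ and
\[
S:=\max_{t\leq T}\norm{\hat F_t}_\infty\geq e^{c\sqrt T}.
\]
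Up to time $T$, all leaf values are bounded by $1+S\leq2S$. By Lemma~\ref{lem:thresholds}~(i),
\[
|\hat F_t(x)-\hat F_t(x')|\leq CTS\,\norm{x-x'}_\infty^{1/2},\qquad t\leq T .
\]
At a time when the maximum $S$ is attained, we thus have $|\hat F_t|\geq S/2$ on a cube of side $cT^{-2}$. Hence $\norm{\hat F_t}_1\geq cT^{-2p}S$, which proves the claim for large $T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\textit{(i)} We use Lemma~\ref{lem:martingale} with $R=1+2e^{\sqrt{8\Lambda T}}$. Recall that $\norm{r_t}_\infty\leq R-1$ for $t\leq T$. If $\lambda\sigma\leq T$, the error at time $\lambda\sigma$ therefore exceeds $1$. For $t\leq T\wedge\lambda\sigma$, we have $\norm{Z_t-M_{[t/\lambda]}}_\infty\leq\lambda R$. By Proposition~\ref{prop:stability},
\[
1\wedge\sup_{t\leq T}\norm{\tilde F_t-\hat F_t}_\infty\leq\sup_{t\leq T\wedge\lambda\sigma}\norm{\tilde F_t-\hat F_t}_\infty\leq e^{C\sqrt T}\Big(\max_{m\leq T/\lambda}\norm{M_m}_\infty+\lambda R\Big).
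\]
It remains to take expectations.

\textit{(ii)} We use the sample from the proof of Theorem~\ref{thm:growth}~(ii). We show that the law of the algorithm changes little in a time $\sqrt\lambda$, whereas the limit can move far in that time.

Suppose that the $d$ splits on the branch of $o$ all have $u<1/(4d)$. Their thresholds are then below $1/4$, and the whole sample lies in one leaf. The residuals are centered, so the tree vanishes identically. By Lemma~\ref{lem:density}, this has probability at least some constant $q\in(0,1/2]$, whatever the current state.

The transition kernel of $(\hat F_m^\lambda)$ is therefore $q\,\mathrm{Id}+(1-q)\mathcal K$ for a Markov kernel $\mathcal K$. Thus $\hat F_m^\lambda$ has the law of the $\mathcal K$-chain after an independent $\mathrm{Bin}(m,1-q)$ number of steps. By unimodality, the total variation distance between $\mathrm{Bin}(m,1-q)$ and $\mathrm{Bin}(m+1,1-q)$ is at most the largest atom of the former, which is at most $C/\sqrt m$.

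Let $t_0\geq2$, and let $s,t\geq t_0$ with $|t-s|\leq\sqrt\lambda$. The indices $[s/\lambda]$ and $[t/\lambda]$ are at least $t_0/(2\lambda)$, and they differ by at most $2/\sqrt\lambda$. The laws of $\tilde F_s$ and $\tilde F_t$ are thus at total variation distance at most $C/\sqrt{t_0}$. We fix $t_0$ so that this is at most $1/3$.

By Theorem~\ref{thm:growth}, $\norm{\hat F_t}_1$ is at most $C$ on $[0,t_0]$. For large $T$, it is at least $e^{c\sqrt T}$ at some time $t_1\in(t_0,T]$. Divide $[t_0,t_1]$ into at most $2T/\sqrt\lambda$ intervals of length at most $\sqrt\lambda$. After decreasing $c$, one of these intervals $[s,t]$ satisfies
\[
\norm{\hat F_t-\hat F_s}_1\geq2a,\qquad a=e^{c\sqrt T}\sqrt\lambda .
\]
The open $L^1$ balls $B_s$ and $B_t$ of radius $a$ around $\hat F_s$ and $\hat F_t$ are disjoint. Hence
\[
\P(\tilde F_s\in B_s)+\P(\tilde F_t\in B_t)\leq\P(\tilde F_s\in B_s)+\P(\tilde F_s\in B_t)+\frac13\leq\frac43 .
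\]
At one of the times $s$ and $t$, the error is therefore at least $a$ with probability at least $1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Since $Q_r$ contracts the sup norm, $\norm{r_t}_\infty\leq2e^t$, and \eqref{eq:known-exp} follows by integration. By \eqref{eq:energy}, $|\hat F_t(x_i)|\leq1+\sqrt n$. Together with Theorem~\ref{thm:growth}~(i), these bounds give, for $H\geq1$,
\[
\log G(T,d,n)\leq\log2+\sqrt{8e^\beta}\,H\leq4e^{\beta/2}H .
\]

For the lower bound, let $\epsilon$ be given by Proposition~\ref{prop:transient} for the sequence of Proposition~\ref{prop:cube} and $B=5$, and let $d_0$ be the corresponding depth. For $d\geq d_0$ we use Proposition~\ref{prop:cube}. For each of the finitely many $d<d_0$ we use the spiral with $p=2$. We obtain absolute constants $c>0$ and $C\geq1$ such that, for all $d$ and all $N\geq C$, some normalized sample of size at most $(1+\beta)e^{CN}$ has a fitted value of modulus at least $e^{cN}$ at a time
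\[
t\leq C\max(N,2^{-d}N^2).
\]
Take $N=\lfloor H/(2C)\rfloor$. This time is then at most $\max(H,2^{-d}H^2)\leq T$, and the sample size is at most $(1+\beta)e^{H/2}\leq e^H\leq n$. If $H_0$ is large enough, then $N\geq C$ and $N\geq H/(4C)$, which ends the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
Here $Q_r=Q_0$ for all $r$. Let $I=(\min_ix_i,\max_ix_i]$ and $a(u)=\mathrm P_n([0,u))$, so that $0<a<1$ on $I$. Primes denote derivatives in the space variable. If $f$ is bounded and has mean zero under $\mathrm P_n$, then $Q_0f$ is Lipschitz and, almost everywhere,
\[
(Q_0f)'(u)=\big(\bar f([u,1])-\bar f([0,u))\big)\1_I(u).
\]
If $f$ is itself Lipschitz, Fubini's theorem gives $(Q_0f)'(u)=\int_Ik(u,v)f'(v)\,\rmd v$ on $I$, where
\[
k(u,v)=\frac{a(v)}{a(u)}\quad\text{for }v<u,\qquad k(u,v)=\frac{1-a(v)}{1-a(u)}\quad\text{for }v\geq u .
\]
The symmetrized kernel is
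\[
k(u,v)+k(v,u)=e^{-|\log a(u)-\log a(v)|}+e^{-|\log(1-a(u))-\log(1-a(v))|}.
\]
It is positive semidefinite, because $e^{-|\cdot|}$ is a positive definite function. Hence $\int f'\,(Q_0f)'\,\rmd u\geq0$.

The function $g_t=Q_0r_t$ has mean zero and solves $\rmd g_t/\rmd t=-Q_0g_t$. Thus $\int(g_t')^2\,\rmd u$ is nonincreasing in $t$. Since $|g_0'|\leq2$ and $\hat F_t=\bar y+\int_0^tg_s\,\rmd s$, we get $\norm{\hat F_t'}_1\leq2t$. The mean of $\hat F_t$ under $\mathrm P_n$ is $\bar y$, so $|\hat F_t(0)|\leq1+2t$. Finally,
\[
\norm{\hat F_t}_\TV=|\hat F_t(0)|+\norm{\hat F_t'}_1\leq1+4t .\qedhere
\]
\end{proof}

\end{document}
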